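\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{{\rm I}}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Termination of a semi-smooth Newton method in $n+1$ steps: the limits of sign conditions and of diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The semi-smooth Newton method for a solvable system $x^++Tx=b$ in $\R^n$ is known to terminate if the inverses of all the Newton matrices have rows of definite sign. We study how far this hypothesis can be relaxed. Suppose that the determinants of the Newton matrices have a common nonzero sign. We prove that a pattern of weak signs, imposed on the off-diagonal entries of the inverses, guarantees termination within $m+1$ steps if and only if it is the product of a row sign and a column sign. Here $m\le n$ is the number of components that change sign during the run. The same argument gives termination within $n+1$ steps whenever $T$ or $\I+T^{-1}$ is an $H$-matrix with positive diagonal. For nonnegatively constrained quadratic programming with Hessian $Q$, the resulting threshold is sharp. If $\|Q-\I\|_\infty<1$, then $n+1$ steps suffice. For every $\varepsilon>0$ and infinitely many $n$, there is a symmetric positive definite $Q$ with $\|Q-\I\|_\infty<1+\varepsilon$ that admits cycles, and also convergent runs of more than $2^{n/4}$ steps.
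\end{abstract}

\section{Introduction}

The subject of this paper is the piecewise linear system
\begin{equation}\label{eq:sys}
x^++Tx=b,
\end{equation}
where $T\in\R^{n\times n}$, $b\in\R^n$ and $x^+$ is the componentwise positive part of $x$. The semi-smooth Newton method for \eqref{eq:sys}, proposed in \cite{BC}, is
\begin{equation}\label{eq:newton}
[P(x^k)+T]x^{k+1}=b,\qquad k=0,1,\ldots,
\end{equation}
where $P(x)$ is the diagonal matrix whose $i$-th diagonal entry is $1$ if $x_i>0$ and $0$ otherwise. An important instance is
\begin{equation}\label{eq:qsys}
(Q-\I)x^++x=c.
\end{equation}
When $Q$ is symmetric positive definite, the positive part of a solution of \eqref{eq:qsys} solves
\begin{equation}\label{eq:qp}
\text{Minimize }\ \tfrac12x^\top Qx-c^\top x\quad\text{ subject to }\ x\ge0 .
\end{equation}

Barrios, Bello Cruz, Ferreira and N\'emeth \cite{BBFN} give two conditions for global convergence. The first is a norm condition: $\|T^{-1}\|_2<1/2$, or $\|Q-\I\|_2<1/2$, implies linear convergence. The second, their Theorem~3, is a sign condition: the method terminates if \eqref{eq:sys} is solvable and each row of each matrix $[P(x)+T]^{-1}$ is nonnegative or nonpositive.

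Our purpose is to find out how far conditions of these two kinds can be pushed while keeping a bound of $n+1$ steps. Call $T$ \emph{regular} if the determinants of the matrices $P(x)+T$ have a common nonzero sign. We obtain the following results.
\begin{itemize}
\item Under the sign condition of \cite{BBFN}, the worst case is exactly $n+1$ steps. For regular $T$, and only with some such restriction, rows can be replaced by columns (Theorem~\ref{th:rows} and Example~\ref{ex:reg}).
\item For regular $T$, we determine all patterns of off-diagonal signs that guarantee termination within $m+1$ steps, where $m$ is the number of components that change sign. They are the patterns $(s_it_j)$. Every other pattern contains one of five obstructions of order three or four (Theorem~\ref{th:patterns}).
\item Problem \eqref{eq:qp} is solved within $n+1$ steps if $Q$ is an $H$-matrix, in particular if $\|Q-\I\|_\infty<1$. If $1$ is replaced by any larger constant, cycles and exponentially long convergent runs occur, even for symmetric $Q$ with $\|Q-\I\|_2<0.9$ (Theorem~\ref{th:qp}).
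\end{itemize}

Applied to \eqref{eq:qsys}, the method is also called the Newton-min or primal-dual active set method. For $M$-matrices it converges monotonically \cite{Ag,HIK}, with a linear bound on the number of steps \cite{Ka,BMZ}. Perturbations of $M$-matrices and conditions of diagonal dominance type are treated in \cite{HIK,IK}. As far as we know, no published condition covers all strictly diagonally dominant matrices with positive diagonal. Linear bounds for other algorithms are known: see \cite{PC} for parametric pivoting on $H$-matrices, and \cite{CX} for a rule that changes one sign at a time. Cycles of the Newton method appear in \cite{BG,ABH}, and exponentially long runs of its abstract version on oriented cubes appear in \cite{SS2}.

The closest earlier result is that of Radons and Rump \cite{RR}. They obtain $n+1$ steps for the equation $z-A|z|=b$ when $\|A\|_\infty<1/2$, among other cases, by repeatedly eliminating a component whose sign is known in advance. The same principle underlies the decomposable, or recursively combed, cube orientations of \cite{SS}. Theorem~\ref{th:combed} below is a version of it. The new step is Proposition~\ref{pr:dom}, which shows that such a component exists without locating it.

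Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:patterns} classifies the sign patterns. Section~\ref{sec:qp} treats quadratic programming and contains the exponential lower bound. Section~\ref{sec:end} closes with two questions.

\subsection{Notations and preliminaries}\label{sec:pre}

Inequalities and absolute values are taken entrywise, $\rho(\cdot)$ is the spectral radius, $e_j$ is the $j$-th unit vector and $\one$ is the vector of ones. A vector has \emph{definite sign} if it is nonnegative or nonpositive. Let $\PP$ be the set of diagonal matrices with diagonal entries in $\{0,1\}$. The \emph{support} of $P\in\PP$ is $\{i:P_{ii}=1\}$. We call $T$ \emph{nondegenerate} if $T+P$ is nonsingular for all $P\in\PP$, and then write
\[
G_P:=(T+P)^{-1},\qquad x(P):=G_Pb,\qquad P_k:=P(x^k),\qquad F(x):=x^++Tx-b .
\]
Thus $x^{k+1}=x(P_k)$ and
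\begin{equation}\label{eq:res}
F(x^{k+1})=(P_{k+1}-P_k)x^{k+1}\ge0 .
\end{equation}
Hence $x^{k+1}$ is a solution if $P_{k+1}=P_k$, and the converse holds if $x^{k+1}$ has no zero component. After reaching a solution, the sequence is constant.

If $T$ is regular, then $T+D$ is nonsingular for every diagonal $D$ with $0\le D\le\I$, because the determinant is affine in each entry of $D$. Since $F(x)-F(y)=(T+D)(x-y)$ for some such $D$, the system then has at most one solution.

For \eqref{eq:qsys} the iteration reads
\begin{equation}\label{eq:qnewton}
[(Q-\I)P_k+\I]x^{k+1}=c .
\end{equation}
If $Q-\I$ is nonsingular, this is \eqref{eq:newton} with $T=(Q-\I)^{-1}$ and $b=Tc$.

A matrix $A$ is an \emph{$H_+$-matrix} if its diagonal is positive and the matrix with zero diagonal and off-diagonal entries $|a_{ij}|/a_{jj}$ has spectral radius less than $1$. The following facts are standard; see \cite[Chapter 6]{BP}.

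\begin{lemma}\label{l:H}
Each of the following conditions implies that $A$ is an $H_+$-matrix:
\begin{itemize}
\item[(a)] $A$ has nonpositive off-diagonal entries and positive principal minors;
\item[(b)] $A$ has a positive diagonal and is strictly diagonally dominant by rows or by columns;
\item[(c)] $\rho(|A-\I|)<1$.
\end{itemize}
\end{lemma}

\section{Termination in $n+1$ steps for piecewise linear systems}\label{sec:upper}

We say that a nondegenerate matrix $T$ is \emph{combed} if, for every $b\ne0$, there is an index $i$ such that the numbers $x_i(P)$, $P\in\PP$, are all positive or all negative. For a sequence generated by \eqref{eq:newton}, let $m$ be the number of indices $i$ for which $(P_k)_{ii}$, $k\ge0$, is not constant. We refer to these indices as the components that change sign.

\begin{theorem}\label{th:combed}
Let $T$ be combed. For all $b$ and $x^0$, we have $P_k=P_m$ for $k\ge m$. Consequently $x^{m+1}$, and hence $x^{n+1}$, solves \eqref{eq:sys}.
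\end{theorem}

\begin{proof}
Let $U_k$ be the set of indices $i$ for which $(P_l)_{ii}$, $l\ge k$, is not constant. Then $|U_0|=m$ and $U_{k+1}\subseteq U_k$. It suffices to show that the inclusion is strict when $U_k\neq\emptyset$.

Suppose that $U_{k+1}=U_k=U\ne\emptyset$. Let $z$ vanish on $U$ and agree with $x^{k+1}$ elsewhere. For $l\ge k$ we have $P_lz=P_kz$. Therefore $b':=b-(T+P_k)z$ satisfies
\[
G_{P_l}b'=x^{l+1}-z,\qquad l\ge k .
\]
If $i\notin U$, the $i$-th component of this vector is zero for $l=k$. If $i\in U=U_{k+1}$, it equals $x_i^{l+1}$, which is positive for some $l\ge k$ and nonpositive for another. As $T$ is combed, $b'=0$. Then $x^{l+1}=z$ for all $l\ge k$, so $U_{k+1}=\emptyset$, a contradiction.
\end{proof}

The next result is our source of combed matrices.

\begin{proposition}\label{pr:dom}
Let $C\in\R^{n\times n}$ be such that $A=CT$ and $A'=C(T+\I)$ have positive diagonals. For $i\ne j$, let $J_{ij}$ be the smallest interval containing $0$, $a_{ij}/a_{jj}$ and $a'_{ij}/a'_{jj}$, and let $K_{ij}$ be its length. Put $K_{ii}=0$. If $\rho(K)<1$, then $T$ is regular and combed.
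\end{proposition}

\begin{proof}
For diagonal $D$ with $0\le D\le \I$, write
\[
C(T+D)=A(\I-D)+A'D=(\I+R_D)\Lambda_D,
\]
where $\Lambda_D$ is the positive diagonal part of this matrix and $R_D$ has zero diagonal. For $i\neq j$, the entry $(R_D)_{ij}$ is a weighted mean of $a_{ij}/a_{jj}$ and $a'_{ij}/a'_{jj}$, so it lies in $J_{ij}$. Thus $|R_D|\le K$, and $\I+R_D$ is nonsingular. It follows that every $T+D$ is nonsingular, and $T$ is regular by continuity of the determinant.

Suppose now that, for some $b$, no component of $x(P)$ has a constant strict sign. Put $\xi(P)=\Lambda_Px(P)$. Let $X_j$ be the smallest interval containing all $\xi_j(P)$, $P\in\PP$, and let $\omega_j$ be its length. By our supposition, $0\in X_j$ for every $j$.

For $p,q,r,s\ge0$, the product of the intervals $[-p,q]$ and $[-r,s]$ has length
\[
\max\{qs,pr\}+\max\{qr,ps\}\le(p+q)(r+s).
\]
Hence, as $P$ varies, the $j$-th term of the sum in
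\[
\xi_i(P)=(Cb)_i-\sum_{j\ne i}(R_P)_{ij}\,\xi_j(P)
\]
stays in an interval of length at most $K_{ij}\omega_j$. This gives $0\le\omega\le K\omega$. Iterating, $\omega\le K^l\omega\to0$. So every $X_j$ equals $\{0\}$, which means $x(P)=0$ and $b=0$.
\end{proof}

\begin{corollary}\label{c:H}
Under each of the following conditions $T$ is regular and combed, so that $x^{n+1}$ is the unique solution of \eqref{eq:sys} for all $b$ and $x^0$:
\begin{itemize}
\item[(i)] $T$ is an $H_+$-matrix;
\item[(ii)] for some $P\in\PP$, the matrix $Q_P:=(T+P)^{-1}(T+\I-P)$ exists and is an $H_+$-matrix;
\item[(iii)] $T$ is nonsingular and $\rho(|T^{-1}|)<1$, for instance $\|T^{-1}\|_1<1$ or $\|T^{-1}\|_\infty<1$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $C=\I$; then $K_{ij}=|t_{ij}|/t_{jj}$ for $i\ne j$. For (ii), take $C=(T+P)^{-1}$. The $j$-th columns of $A$ and $A'$ are then $e_j$ and $Q_Pe_j$, in some order, so $K_{ij}=|(Q_P)_{ij}|/(Q_P)_{jj}$. Finally, (iii) implies (ii) with $P=0$, by Lemma~\ref{l:H}(c).
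\end{proof}

We turn to sign conditions. A \emph{sign pattern} of order $n$ is a family $\sigma=(\sigma_{ij})_{i\ne j}$ of numbers $\pm1$. A nondegenerate $T$ \emph{conforms} to $\sigma$ if
\[
\sigma_{ij}(G_P)_{ij}\ge0\qquad\text{for all } i\ne j \text{ and all } P\in\PP .
\]
We call $\sigma$ a \emph{product pattern} if $\sigma_{ij}=s_it_j$ for some $s,t\in\{-1,1\}^n$ and all $i\neq j$.

\begin{proposition}\label{pr:prod}
A regular matrix that conforms to a product pattern is combed.
\end{proposition}

\begin{proof}
Choose $P\in\PP$ with $1-2P_{jj}=-s_jt_j$ for all $j$, and let $\Delta=\diag(s)$. Since $Q_P=\I+G_P(\I-2P)$,
\[
(\Delta Q_P\Delta)_{ij}=-s_it_j(G_P)_{ij}\le0,\qquad i\ne j .
\]
For $P'\in\PP$, the $j$-th column of $G_P(T+P')$ is $e_j$ if $P'_{jj}=P_{jj}$, and $Q_Pe_j$ otherwise. So the principal minors of $Q_P$ are the numbers $\det(T+P')/\det(T+P)$, which are positive. By Lemma~\ref{l:H}(a), $\Delta Q_P\Delta$ is an $H_+$-matrix, and therefore so is $Q_P$. Corollary~\ref{c:H}(ii) applies.
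\end{proof}

In the next theorem, as in \cite{BBFN}, the signs may depend on $P$.

\begin{theorem}\label{th:rows}
Under either of the following hypotheses, $x^{n+1}$ solves \eqref{eq:sys} for every $x^0$:
\begin{itemize}
\item[(i)] $T$ is nondegenerate, every $G_P$ has rows of definite sign, and \eqref{eq:sys} has a solution;
\item[(ii)] $T$ is regular and every $G_P$ has columns of definite sign.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We begin with the monotonicity argument of \cite{BBFN}. For any solution $u$ and any $k\ge1$,
\begin{equation}\label{eq:mono}
x^k-x^{k+1}=G_{P_k}F(x^k),\qquad x^{k+1}-u=G_{P_k}(u^+-P_ku).
\end{equation}
Both $F(x^k)$ and $u^+-P_ku$ are nonnegative. Hence $x_i^{k+1}$ lies between $x_i^k$ and $u_i$, and each diagonal entry changes at most once along $P_1,P_2,\ldots$.

Suppose that $x^{n+1}$ is not a solution. Then $P_k\ne P_{k+1}$ for $k=1,\ldots,n$, which forces $P_{n+2}=P_{n+1}=\I-P_1$. Take for $u$ the solution $x^{n+2}$, and put $v=x^1-u$. For each $i$ there are two cases:
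\begin{itemize}
\item $x_i^1>0\ge u_i$. Then $v_i>0$ and $(P_0x^1-u^+)_i\in\{0,x_i^1\}\subset[0,v_i]$.
\item $x_i^1\le0<u_i$. Then $v_i<0$ and $(P_0x^1-u^+)_i\in\{-u_i,v_i\}\subset[v_i,0]$.
\end{itemize}
Thus $P_0x^1-u^+=Dv$ for a diagonal $D$ with $0\le D\le\I$. From $(T+P_0)x^1=Tu+u^+$ we get $(T+D)v=0$, that is,
\[
v=G_{P_{n+1}}(P_{n+1}-D)v .
\]
In both cases the $i$-th component of $(P_{n+1}-D)v$ is nonpositive. So each row $i$ of $G_{P_{n+1}}$ has the sign of $-v_i$. The first equation in \eqref{eq:mono} now gives $v_i(x_i^{n+1}-u_i)\le0$. The reverse inequality also holds, because $x_i^{n+1}$ lies between $x_i^1$ and $u_i$. Therefore $x^{n+1}=u$, a contradiction.

(ii) Let $P$ and $P'=P+e_je_j^\top$ belong to $\PP$. The Sherman--Morrison formula gives
\[
G_{P'}=G_P-\theta\,G_Pe_je_j^\top G_P,\qquad \theta=\frac1{1+(G_P)_{jj}}=\frac{\det(T+P)}{\det(T+P')}>0 .
\]
If $(G_P)_{jl}=0$, column $l$ does not change. Otherwise its entry $(G_{P'})_{jl}=\theta(G_P)_{jl}$ keeps its strict sign. So the sign $t_l$ of column $l$ does not depend on $P$, and $T$ conforms to the product pattern $\sigma_{il}=t_l$. Apply Proposition~\ref{pr:prod} and Theorem~\ref{th:combed}.
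\end{proof}

The bound $n+1$ cannot be lowered in any of these results. The reason is the familiar advance of the active set by one node per step; compare \cite{PH}.

\begin{example}\label{ex:chain}
Let $N$ be the lower bidiagonal matrix with $1/4$ in every position of its two diagonals. Take $T=-N^{-1}$, $b=Te_1$ and $x^0=0$. Then $T$ is regular, $\|T^{-1}\|_\infty\le1/2$, and $G_P=-(\I-NP)^{-1}N\le0$. Since $x^{k+1}=\sum_{l\ge0}(NP_k)^le_1$, the support of $P_k$ is $\{1,\ldots,k\}$ for $k\le n$. By \eqref{eq:res}, $F(x^n)=x^n_ne_n\ne0$.
\end{example}

\begin{example}\label{ex:reg}
Regularity cannot be dropped from Theorem~\ref{th:rows}(ii). For the data of \cite[Example~4]{BBFN} and $P=\diag(p_1,p_2)$, we have
\[
T=\begin{bmatrix}-2&3\\-1&1\end{bmatrix},\qquad b=\begin{bmatrix}-5\\-3\end{bmatrix},\qquad
G_P=\frac1{\det(T+P)}\begin{bmatrix}1+p_2&-3\\1&p_1-2\end{bmatrix}.
\]
The four determinants are $1,2,-1,1$. All columns have definite sign and $(2,-1)$ is a solution, yet the method alternates between $(4,1)$ and $(-1,-2)$.

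In Theorem~\ref{th:rows}(i), the solution need not be unique. For $T=-\I/2$ and $b=\one$, every $G_P$ is diagonal, and \eqref{eq:sys} becomes $|x|=2\cdot\one$, which has $2^n$ solutions. So the uniqueness assertion of \cite[Theorem~3]{BBFN} needs a further hypothesis, such as regularity.
\end{example}

\section{The limits of sign conditions}\label{sec:patterns}

In this section we show that Proposition~\ref{pr:prod} extends to no other pattern. The examples are written in the form \eqref{eq:qsys}, with $Q$ not symmetric. For distinct $i,j\notin W$, let
\[
q_{ij|W}:=q_{ij}-Q_{iW}Q_{WW}^{-1}Q_{Wj},\qquad q_{ij|\emptyset}:=q_{ij}.
\]

\begin{lemma}\label{l:schur}
Let $Q$ have positive principal minors, with $Q-\I$ nonsingular, and let $T=(Q-\I)^{-1}$. Then $T$ is regular. If $P$ has support $S$ and $i\ne j$, then $(G_P)_{ij}$ has the sign of $q_{ij|S\setminus\{i,j\}}$.
\end{lemma}

\begin{proof}
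From $T+P=T[(Q-\I)P+\I]$ we get $\det(T+P)=\det T\,\det Q_{SS}$, so $T$ is regular. The $(i,j)$ entry of the adjugate of $T+P$ does not involve $P_{ii}$ or $P_{jj}$. We may therefore assume that $i,j\notin S$. The column $g=G_Pe_j$ solves $[(Q-\I)P+\I]g=(Q-\I)e_j$. Hence $Q_{SS}g_S=Q_{Sj}$ and $g_i=q_{ij}-Q_{iS}g_S=q_{ij|S}$.
\end{proof}

In a pattern of order three, call a row \emph{split} if its two entries differ.

\begin{example}[one split row]\label{ex:one}
Let
\[
Q=\begin{bmatrix}1&4&0\\-1&1&-1\\1&0&1\end{bmatrix},\qquad c=\begin{bmatrix}-3\\1\\-2\end{bmatrix},\qquad
\sigma=\begin{bmatrix}\cdot&+&+\\-&\cdot&-\\+&-&\cdot\end{bmatrix}.
\]
Each principal minor of $Q$ is $1$ or $5$, and $\det(Q-\I)=-4$. Moreover,
\[
q_{12|3}=4,\quad q_{13|2}=4,\quad q_{21|3}=0,\quad q_{23|1}=-1,\quad q_{31|2}=1,\quad q_{32|1}=-4 .
\]
So $T$ is regular and conforms to $\sigma$. From $x^0=(-1,1,1)$, the iterates $x^1,\ldots,x^5$ are
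\[
(1,-1,-2),\quad(-3,-2,1),\quad(-3,-1,-2),\quad(-3,1,-2),\quad(-7,1,-2).
\]
In particular $x^4$ is not a solution.
\end{example}

\begin{example}[three split rows]\label{ex:three}
We use the cyclic example of \cite{BG},
\[
Q=\begin{bmatrix}1&0&2\\2&1&0\\0&2&1\end{bmatrix},\qquad c=-\one,\qquad
\sigma=\begin{bmatrix}\cdot&-&+\\+&\cdot&-\\-&+&\cdot\end{bmatrix}.
\]
Each principal minor is $1$ or $9$, and $\det(Q-\I)=8$. We have $q_{12|3}=-4$ and $q_{13|2}=2$, and likewise cyclically. So $T$ is regular and conforms to $\sigma$. The method cycles through $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$.
\end{example}

A symmetric pattern will be described by the graph of its positive entries.

\begin{example}[three symmetric patterns]\label{ex:four}
Let
\[
Q=\begin{bmatrix}1&2&-1&-2\\1&3&-1&-3\\-1&-3&4&0\\-1&-2&0&4\end{bmatrix},\qquad
Q^{-1}=\frac13\begin{bmatrix}12&-4&2&3\\0&4&1&3\\3&2&2&3\\3&1&1&3\end{bmatrix},\qquad
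c=\begin{bmatrix}-16\\-3\\-47\\36\end{bmatrix}.
\]
Here $\det Q=3$ and $\det(Q-\I)=8$. Eliminating the index $1$, $2$, $3$ or $4$ gives, respectively, the Schur complements
\[
\begin{bmatrix}1&0&-1\\-1&3&-2\\0&-1&2\end{bmatrix},\quad
\frac13\begin{bmatrix}1&-1&0\\0&9&-9\\-1&-2&6\end{bmatrix},\quad
\frac14\begin{bmatrix}3&5&-8\\3&9&-12\\-4&-8&16\end{bmatrix},\quad
\frac14\begin{bmatrix}2&4&-4\\1&6&-4\\-4&-12&16\end{bmatrix}.
\]
The diagonals of these six matrices, together with $\det Q>0$, show that all principal minors of $Q$ are positive. For $|W|\le1$ the numbers $q_{ij|W}$ are displayed above, and for $|W|=2$ they have the signs of $-(Q^{-1})_{ij}$. Hence $T$ is regular and conforms to the symmetric pattern whose only edge is $\{1,2\}$. Solving \eqref{eq:qnewton} gives the following values.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c||c|c}
\text{support of }P&x(P)&\text{support of }P&x(P)\\\hline
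\emptyset&(-16,-3,-47,36)&\{2,4\}&(-14,16,1,17)\\
\{2\}&(-14,-1,-50,34)&\{3,4\}&\frac14(-39,49,-47,36)\\
\{3\}&\frac14(-111,-59,-47,144)&\{1,2,4\}&(-42,23,-20,10)\\
\{4\}&(2,24,-47,9)&\{1,3,4\}&\frac14(-156,49,-86,-3)\\
\{1,3\}&(-37,13,-21,-1)&\{2,3,4\}&\frac16(-83,98,3,103)
\end{array}
\]
Let $\Delta$ be diagonal, with entries $-1$ on a set $Z$ and $1$ elsewhere. Replacing $(Q,c)$ by $(\Delta Q\Delta,\Delta c)$ preserves regularity, multiplies $\sigma_{ij}$ by $\Delta_{ii}\Delta_{jj}$, and replaces $x(P)$ by $\Delta x(P)$. The table then yields three runs.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|l}
Z&\text{edges}&\text{supports of }P_0,P_1,\ldots\\\hline
\emptyset&12&\{1,3\},\ \{2\},\ \{4\},\ \{1,2,4\},\ \{2,4\},\ \{2,3,4\}\\
\{2\}&23,\ 24&\{1,3\},\ \emptyset,\ \{2,4\},\ \{3,4\},\ \{4\},\ \{1,4\}\\
\{2,3\}&13,\ 34,\ 24&\{3\},\ \{2,3,4\},\ \{4\},\ \{1,3,4\},\ \{3\},\ \ldots
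\end{array}
\]
In each run $x^5$ is not a solution, and the third run is a cycle. Apart from isolated vertices, the three graphs are the paths with one, two and three edges.
\end{example}

These five patterns are the only obstructions.

\begin{theorem}\label{th:patterns}
For a sign pattern $\sigma$ of order $n$, the following are equivalent:
\begin{itemize}
\item[(a)] $\sigma$ is a product pattern;
\item[(b)] every regular $T$ that conforms to $\sigma$ is combed;
\item[(c)] for every regular $T$ that conforms to $\sigma$ and all $b$ and $x^0$, the iterate $x^{m+1}$ solves \eqref{eq:sys}, where $m$ is the number of components that change sign.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:prod} and Theorem~\ref{th:combed} give (a)$\Rightarrow$(b)$\Rightarrow$(c).

Call a pattern of order $d$ \emph{slow} if some regular matrix conforming to it has a run in which $x^0,\ldots,x^{d+1}$ have no zero components and $x^{d+1}$ is not a solution. The patterns of Examples~\ref{ex:one}--\ref{ex:four} are slow.

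Slowness is preserved by renumbering the indices. It is also preserved by changing the signs of rows. Indeed, let $J\in\PP$, $\Delta=\I-2J$ and $T'=T\Delta-J$. If $P'=P\Delta+J$, then $T'+P'=(T+P)\Delta$. Hence $T'$ is regular and $(T'+P')^{-1}=\Delta G_P$. When $x$ has no zero component, $P(\Delta x)=P(x)\Delta+J$. So the vectors $\Delta x^k$, $k\le d+1$, are Newton iterates for $(T',b)$, and by \eqref{eq:res} the last one is not a solution.

Assume (c). Then $\sigma$ has no slow principal subpattern. Otherwise we could take the direct sum of the corresponding matrix with an identity matrix, and extend $b$ and $x^0$ by ones. The result would be regular and conform to $\sigma$, and its added components would never change sign. This would give $m\le d$ while $x^{d+1}$ is not a solution.

We now prove (a). For $n\le2$ every pattern is a product, so let $n\ge3$. We may change the signs of rows freely. Up to such changes, a pattern of order three is determined by its set of split rows. By Examples~\ref{ex:one} and~\ref{ex:three}, every triple has an even number of split rows, that is,
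\[
(\sigma_{ij}\sigma_{ji})(\sigma_{jk}\sigma_{kj})(\sigma_{ki}\sigma_{ik})=1 .
\]
Change the signs of rows $i\ge2$ so that $\sigma_{i1}=\sigma_{1i}$. The identity with $k=1$ then shows that $\sigma$ is symmetric.

Put $\tau_{ijk}=\sigma_{ij}\sigma_{jk}\sigma_{ki}$, and suppose that $\tau$ is not constant. Any two triples are connected by replacing one element at a time, so $\tau$ is not constant on some set of four indices. After changing the signs of all rows if necessary, the graph on this set has at most three edges. For the empty graph, two disjoint edges, a star with three edges and a triangle, $\tau$ is constant. The remaining graphs are the paths with one, two or three edges. These are slow by Example~\ref{ex:four}, a contradiction.

So $\tau$ is constant. With $t_1=\tau$ and $t_j=\sigma_{1j}$ for $j\ge2$, we obtain $\sigma_{ij}=(\tau t_i)t_j$ for all $i\ne j$.
\end{proof}

The proof also shows the following. A family of patterns that is closed under taking principal subpatterns guarantees $n+1$ steps for regular matrices, in each order $n$, if and only if all its members are product patterns.

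\section{Application to quadratic programming}\label{sec:qp}

We now consider the iteration \eqref{eq:qnewton}. If $Q$ is symmetric positive definite and $x$ solves \eqref{eq:qsys}, then $x^+$ solves \eqref{eq:qp}; see \cite[Proposition~4]{BBFN}.

\begin{theorem}\label{th:qp}
\begin{itemize}
\item[(i)] Let $Q$ be an $H_+$-matrix; for instance, let $\|Q-\I\|_\infty<1$. For all $c$ and $x^0$, we have $P_k=P_n$ for $k\ge n$, and $x^{n+1}$ solves \eqref{eq:qsys}.
\item[(ii)] Let $\varepsilon>0$, $r\ge1$ and $n=4r+6$. There is a symmetric positive definite $Q\in\R^{n\times n}$, with $Q-\I$ nonsingular and
\[
\|Q-\I\|_\infty<1+\varepsilon,\qquad \|Q-\I\|_2<0.9,
\]
that has the following properties. For one choice of $c$ and $x^0$, the method cycles with period $3\cdot2^r$. For another, it reaches the solution, but only after more than $3\cdot2^r>2^{n/4}$ steps.
\end{itemize}
\end{theorem}

For (ii), we let a cycle in six variables act as a clock that drives a binary counter. We then adjust $c$ so that the clock stops in exactly one state of the counter.

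\begin{proof}
(i) Replacing $Q$ by $\lambda Q$ with $\lambda>0$ divides the components of $x^{k+1}$ in the support of $P_k$ by $\lambda$ and leaves the others unchanged. So it does not affect the sequence $\{P_k\}$, and we may assume that $Q-\I$ is nonsingular. Now use Corollary~\ref{c:H}(ii) with $P=0$, and Theorem~\ref{th:combed}.

(ii) Throughout, the subscript $t$ is taken modulo $3$.

\medskip\noindent\emph{Step 1: the clock.}
Fix $a$ with $1/2<a<0.51$ and $2a<1+\varepsilon$. Put $\beta=2a^2-1$ and $\kappa=3a^2-1<0$. For $(v,w)\in\R^3\times\R^3$, define
\[
Q_0=\begin{bmatrix}\I&aB\\aB^\top&\I\end{bmatrix},\qquad (Bw)_t=w_t-w_{t+1},\qquad c_0(\alpha)=(\alpha\one,\beta\one),
\]
where $\alpha>0$. Then $\|Q_0-\I\|_\infty=2a$ and $\|Q_0-\I\|_2=\sqrt3\,a<0.9$. With $(\hat v,\hat w)=P(v,w)$, the Newton equations are
\[
v_t=\alpha-a(\hat w_t-\hat w_{t+1}),\qquad w_t=\beta-a(\hat v_t-\hat v_{t-1}).
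\]
Name the indices after the variables, and let
\[
V=\{v_0,v_1,v_2\},\qquad A_t=\{v_{t-1},v_t,w_t\},\qquad A'_t=V\cup\{w_t\}.
\]
Substitution verifies the following solutions.
\begin{equation}\label{eq:clock}
\begin{array}{c|ccc|ccc}
\text{support}&v_{t-1}&v_t&v_{t+1}&w_{t-1}&w_t&w_{t+1}\\\hline
A_t&\alpha-a&\alpha+a&\alpha&\kappa-a\alpha&-1&\kappa+a\alpha\\
A'_t&\alpha-a&\alpha+a&\alpha&\kappa&-1&\kappa
\end{array}
\end{equation}
If the support is contained in $V$, then $v=\alpha\one$ and $w\le(\beta+a\alpha)\one$.

At $\alpha=a$ we have $\kappa+a\alpha=4a^2-1>0$ and $\beta+a\alpha=\kappa<0$. So, for $\alpha$ close to $a$, the support $A_t$ is followed by $A_{t+1}$ if $v_{t-1}<0$, and by $A'_{t+1}$ if $v_{t-1}>0$. We call $v_{t-1}$ the \emph{critical} component for $A_t$.

\medskip\noindent\emph{Step 2: the counter.}
Take disjoint index sets $L_0,L_1,L_2$ of sizes $r,2r,r$, with union $L$. Define affine maps $\phi_t(p)=W_tp+\theta_t$ from $\R^{L_t}$ to $\R^{L_{t+1}}$ by
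\begin{align*}
\phi_0(p)&=\Bigl(\bigl(p_j-\tfrac12\bigr)_{j\le r},\ \bigl(p_1+\cdots+p_j-j+\tfrac12\bigr)_{j\le r}\Bigr),\\
\phi_1(g,h)&=\bigl(g_j+h_{j-1}-2h_j-\tfrac12\bigr)_{j\le r},\qquad h_0:=1,\\
\phi_2(p)&=p-\tfrac12\one .
\end{align*}
On vectors of zeros and ones, these maps have no zero components. Let $\psi_t(p)$ be the indicator vector of the positive components of $\phi_t(p)$. Then $\psi_0(p)=(p,h)$ with $h_j=p_1\cdots p_j$, and the $j$-th component of $\psi_1(p,h)$ is $p_j+h_{j-1}$ modulo $2$. Thus $\psi_2\psi_1\psi_0$ adds $1$ to the number $\sum_j2^{j-1}p_j$, modulo $2^r$.

Let $W$ be the matrix with blocks $W_t$ in the positions $(L_{t+1},L_t)$ and zeros elsewhere. Put $Q_1=\I+\gamma(W+W^\top)$, with $\gamma>0$ so small that $\|Q_1-\I\|_\infty<1/2$. By symmetry, also $\|Q_1-\I\|_2<1/2$. Let $f_t\in\R^L$ equal $\gamma\theta_t$ on $L_{t+1}$ and $-1$ elsewhere.

Suppose that the support of $P$ lies in $L_t$ and has indicator vector $p$. Then the solution of $\xi+(Q_1-\I)P\xi=f_t$ is
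\begin{equation}\label{eq:counter}
\xi_{L_t}=-\one,\qquad \xi_{L_{t+1}}=\gamma\phi_t(p),\qquad \xi_{L_{t-1}}=-\one+\gamma W_{t-1}^\top p<0 .
\end{equation}
So the next support lies in $L_{t+1}$ and has indicator vector $\psi_t(p)$.

\medskip\noindent\emph{Step 3: coupling.}
Define $E:\R^6\to\R^L$ by $E(v,w)=\sum_tw_tf_t$, and let
\[
Q(\delta)=\begin{bmatrix}Q_0&\delta E^\top\\ \delta E&Q_1\end{bmatrix},\qquad c(\alpha)=(c_0(\alpha),0).
\]
Write $P=\diag(P',P'')$ and $x(P)=(\zeta,\delta\xi)$, where $\zeta=(v,w)$. For $\delta>0$ the Newton equations become
\begin{equation}\label{eq:coupled}
\zeta+(Q_0-\I)P'\zeta+\delta^2E^\top P''\xi=c_0(\alpha),\qquad \xi+(Q_1-\I)P''\xi=-EP'\zeta .
\end{equation}
This system is nonsingular at $\delta=0$ for every $P$, because $Q_0$ and $Q_1$ are positive definite. If $\delta=0$ and $P'$ has support $A_t$, then $-EP'\zeta=f_t$ by \eqref{eq:clock}.

Let $p^0=0\in\R^{L_0}$ and $p^{k+1}=\psi_k(p^k)$. Let $\Pi_k\in\PP$ have as its support the union of $A_k$ and the support of $p^k$ in $L_k$. By Step~2, the sequence $\{\Pi_k\}$ has period $\nu=3\cdot2^r$, and $\Pi_0,\ldots,\Pi_{\nu-1}$ are distinct. Consider the following finite list of strict inequalities.
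\begin{itemize}
\item[(C1)] For every $k$, each noncritical component of $x(\Pi_k)$ is positive if its index belongs to the support of $\Pi_{k+1}$, and negative otherwise.
\item[(C2)] If $P'$ has support $A'_t$, then $w<0$, for every $P''$.\item[(C3)] If the support of $P'$ lies in $V$, then $v>0$ and $w<0$, for every $P''$.
\end{itemize}
By Step~1 and \eqref{eq:counter}, the solutions $(\zeta,\xi)$ of \eqref{eq:coupled} have these signs at $\delta=0$, $\alpha=a$. They therefore have them at $\delta=0$, $\alpha=a\pm\mu$, for a small $\mu>0$, where the critical components equal $\pm\mu$. Fix such a $\mu$, and put $c^\pm=c(a\pm\mu)$.

Next fix a small $\delta>0$. By continuity, every symmetric $Q$ close enough to $Q(\delta)$ has the following properties:
\begin{itemize}
\item it satisfies the two norm bounds in (ii), and so is positive definite;
\item (C1)--(C3) hold for both $c^-$ and $c^+$;
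\item the critical component $z_k(c)$ of $x(\Pi_k)$ satisfies $z_k(c^-)<0<z_k(c^+)$ for every $k$;
\item the matrix $\hat Q=Q_{LL}-Q_{LV}Q_{VV}^{-1}Q_{VL}$ satisfies $\|\hat Q-\I\|_\infty<1$.
\end{itemize}
For the last property, note that $\hat Q=Q_1$ when $Q=Q(\delta)$.

Choose such a $Q$ with $\det(Q-\I)\ne0$ and with all its minors nonzero. This is possible because none of these finitely many polynomials vanishes identically on the symmetric matrices; for the minors, consider the Hilbert matrix. For $c=c^-$ and $P_0=\Pi_0$, the method cycles through the $\Pi_k$ with period $\nu$.

\medskip\noindent\emph{Step 4: stopping the clock.}
Since all minors of $Q$ are nonzero, any $n$ columns of $[\,\I\ \ Q\,]$ are linearly independent. The kernel of the linear form $z_k$ is spanned by the $n-1$ noncritical columns of $(Q-\I)\Pi_k+\I$, which are columns of $[\,\I\ \ Q\,]$. This set of columns determines the critical index and the other diagonal entries of $\Pi_k$, and hence $\Pi_k$ itself. The $\nu$ kernels are therefore distinct hyperplanes, as no hyperplane contains $n$ of the columns.

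The vectors $c$ that satisfy (C1)--(C3) form an open convex set containing $c^-$ and $c^+$. After a small change of $c^+$, the segment from $c^-$ to $c^+$ misses the pairwise intersections of the kernels, which have codimension two. Choose $c$ on this segment just beyond the first kernel that it meets. Then (C1)--(C3) hold, one number $z_l(c)$ is positive, and the other $\nu-1$ are negative.

Start with $P_0=\Pi_{l+1}$. By (C1), $P_j=\Pi_{l+1+j}$ for $j<\nu$, and the clock part of $P_\nu$ has support $A'_{l+1}$. By \eqref{eq:res}, none of $x^1,\ldots,x^\nu$ is a solution. By (C2) and (C3), the clock part of $P_j$ has support $V$ for all $j\ge\nu+2$. From then on, elimination of $v$ shows that the components in $L$ follow \eqref{eq:qnewton} with the matrix $\hat Q$ and the right-hand side $c_L-Q_{LV}Q_{VV}^{-1}c_V$. By part (i), their support eventually becomes constant. Hence the method reaches the solution, after more than $\nu$ steps.
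\end{proof}

Taking $T=(Q-\I)^{-1}$ shows that the constant $1$ in Corollary~\ref{c:H}(iii) cannot be increased, even among symmetric regular matrices with $\|T^{-1}\|_2<0.9$. These systems are uniquely solvable by \cite[Proposition~1]{BBFN}, so the threshold is a limitation of the method itself.

\section{Conclusions}\label{sec:end}

For regular matrices, the row condition of \cite{BBFN} is a special case of an $H$-matrix condition on a single matrix $Q_P$, and that condition alone gives termination within $n+1$ steps. We have located the limit of this bound in two directions. Among sign conditions inherited by principal subpatterns, it holds exactly for the product patterns. For convex quadratic programming, it holds when $\|Q-\I\|_\infty<1$, while any larger constant allows cycles and exponentially long runs.

Two questions remain open here. Theorem~\ref{th:patterns} does not classify the patterns that merely guarantee convergence, since we found cycles for only two of the five obstructions. We also do not know whether combed matrices can be recognized in polynomial time.

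\end{document}
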